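# Convergence of the parameterized SHSS iteration method with arbitrarily varying parameters under an angle condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameterized single-step HSS (P-SHSS) method of Zeng and Ma solves $(W+\mathrm iT)x=b$, with $W$ symmetric positive definite and $T$ symmetric positive semi-definite, by means of a shift $\alpha$ and a rotation parameter $\omega$. Their convergence theorem covers every constant $\alpha>0$ when the skew-Hermitian part $\mathscr S$ of the rotated matrix is bounded by the smallest eigenvalue of its Hermitian part $\mathscr H$. We let both parameters change at every step. If $\rho(\mathscr H^{-1}\mathscr S)\le 3/7$ at each step, we prove that the method converges for every initial guess if and only if $\sum_k(1+\omega_k)/\alpha_k=\infty$, and we give an explicit error bound. No commutativity is assumed, and there is no restriction on the dimension, the condition numbers or the ratios of successive shifts. The constant $3/7$ cannot be replaced by $7/8$, although the exact threshold for constant parameters is $1$. We also determine when the iteration matrix is a Euclidean contraction for every shift. This criterion contains the theorem of Zeng and Ma.

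**Keywords:** Complex symmetric linear system; Hermitian and skew-Hermitian splitting; Nonstationary iteration; Convergence analysis

## 1. Introduction

Discretized diffusion and wave problems with complex coefficients often take the form

$$Ax\equiv(W+\mathrm iT)x=b, \tag{1.1}$$

where $W,T\in\mathbb R^{n\times n}$ are symmetric and $b\in\mathbb C^n$. Throughout, $W$ is positive definite and $T$ is positive semi-definite.

The Hermitian and skew-Hermitian splitting (HSS) method of Bai, Golub and Ng [1] and its modification [2] solve two shifted systems per step. The single-step (SHSS) method of Li and Wu [3] solves only the Hermitian one. Zeng and Ma [4] applied it to the rotated matrix

$$(\omega-\mathrm i)A=\mathscr H(\omega)+\mathscr S(\omega),\qquad \mathscr H(\omega)=\omega W+T,\qquad \mathscr S(\omega)=\mathrm i(\omega T-W).$$

Their P-SHSS method is the case of constant parameters in the following algorithm.

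**Algorithm 1.1.** The P-SHSS iteration method with variable parameters.

Choose $x^{(0)}$. At step $k=0,1,2,\dots$, select $\alpha_k>0$ and $\omega_k>0$, and solve

$$(\alpha_kI+\mathscr H(\omega_k))x^{(k+1)}=(\alpha_kI-\mathscr S(\omega_k))x^{(k)}+(\omega_k-\mathrm i)b. \tag{1.2}$$

The main convergence result of Zeng and Ma [4, Theorem 2.3] lists three conditions on $\omega$, in terms of the extreme eigenvalues of $W$ and $T$. Each of them implies

$$\|\mathscr S(\omega)\|_2\le\lambda_{\min}(\mathscr H(\omega)), \tag{1.3}$$

and hence convergence for every constant $\alpha>0$. Condition (1.3) is easily lost under mesh refinement; see Example 1.

Related work includes the scale-splitting method [5], which is the case $\alpha=0$, and its two-step versions [6,7]. Their convergence is determined by the eigenvalues of $W^{-1}T$, and for the method of [5] the convergence factor is

$$q(\omega)=\rho\big(\mathscr H(\omega)^{-1}\mathscr S(\omega)\big). \tag{1.4}$$

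Xiao, Wang and Yin [8] replaced $\alpha I$ by $\alpha V$ with $V$ positive definite. Li and Ma [9] studied an Euler preconditioned form, including singular systems. These analyses concern one fixed iteration matrix, or products of commuting matrices. They give no guarantee when the shifts are chosen adaptively, since the iteration matrices then need not commute.

For fixed $\omega$, scheme (1.2) is also the implicit–explicit Euler method with time steps $1/\alpha_k$. Stability of implicit–explicit methods under relative bounds on the explicit part is well developed for constant steps [10,11]. For the errors $e^{(k)}=x^{(k)}-A^{-1}b$, the usual energy argument gives

$$\alpha_k\|e^{(k+1)}\|_2^2+\|e^{(k+1)}\|_{\mathscr H}^2\le\alpha_k\|e^{(k)}\|_2^2+q(\omega)^2\|e^{(k)}\|_{\mathscr H}^2,$$

where $\|x\|_X^2=x^*Xx$. These inequalities telescope under the ratio restriction $\alpha_{k+1}\ge q(\omega)^2\alpha_k$.

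Our main result, Theorem 2.5, needs no ratio restriction and lets $\omega_k$ vary as well, provided that $q(\omega_k)\le3/7$. To our knowledge, it is the first convergence theorem for arbitrary shift sequences under a relative bound that is independent of dimension and conditioning. Theorem 2.6 shows that some constant below $1$ is unavoidable.

Section 2 contains the exact criteria for a single iteration matrix, which already contain [4, Theorem 2.3], followed by the main theorem and the counterexample. Section 3 compares the hypotheses on three examples, and Section 4 gives conclusions.

## 2. Convergence analysis

Write $\|\cdot\|=\|\cdot\|_2$. The errors satisfy $e^{(k+1)}=M(\alpha_k,\omega_k)e^{(k)}$, where

$$M(\alpha,\omega)=(\alpha I+\mathscr H)^{-1}(\alpha I-\mathscr S)=I-(\alpha I+\mathscr H)^{-1}(\omega-\mathrm i)A. \tag{2.1}$$

Let $0\le\mu_{\min}\le\mu_{\max}$ be the extreme eigenvalues of $W^{-1}T$. Denote

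$$\theta_*=\tfrac12(\arctan\mu_{\max}+\arctan\mu_{\min}),\qquad \Delta=\arctan\mu_{\max}-\arctan\mu_{\min},\qquad \kappa=\tan\tfrac\Delta2,$$

and

$$G=\cos\theta_*\,W+\sin\theta_*\,T,\qquad K=G^{-1/2}(\cos\theta_*\,T-\sin\theta_*\,W)G^{-1/2},\qquad Z=I+\mathrm iK.$$

The matrix $G$ is positive definite, and $e^{-\mathrm i\theta_*}A=G^{1/2}ZG^{1/2}$. The symmetric matrix $K$ has the eigenvalues $\tan(\arctan\mu-\theta_*)$, where $\mu$ runs over the spectrum of $W^{-1}T$. Hence $\|K\|=\kappa$.

**Lemma 2.1.** *For $\alpha,\omega>0$, put*

$$c=\omega\cos\theta_*+\sin\theta_*,\qquad t=\tan(\theta_*-\operatorname{arccot}\omega),\qquad D=cG(\alpha I+cG)^{-1}.$$

*Then $c^2(1+t^2)=1+\omega^2$, $\kappa|t|<1$, and*

$$q(\omega)=\max\left\{\frac{1-\omega\mu_{\min}}{\omega+\mu_{\min}},\ \frac{\omega\mu_{\max}-1}{\omega+\mu_{\max}}\right\}=\frac{\kappa+|t|}{1-\kappa|t|}, \tag{2.2}$$

$$G^{1/2}M(\alpha,\omega)G^{-1/2}=I-(1+\mathrm it)(D^{-1}-tK)^{-1}Z. \tag{2.3}$$

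**Proof.** Let $\theta=\operatorname{arccot}\omega\in(0,\pi/2)$. The eigenvalues of $\mathscr H^{-1}\mathscr S$ are

$$\mathrm i\,\frac{\omega\mu-1}{\omega+\mu}=\mathrm i\tan(\arctan\mu-\theta).$$

The largest value of $|\arctan\mu-\theta|$ is $\Delta/2+|\theta_*-\theta|$, which is less than $\pi/2$. This gives $\kappa|t|<1$ and (2.2).

Next, $\omega-\mathrm i=c(1+\mathrm it)e^{-\mathrm i\theta_*}$. Taking moduli gives the identity for $c$. Moreover,

$$(\omega-\mathrm i)A=c(1+\mathrm it)G^{1/2}ZG^{1/2},\qquad \mathscr H=cG^{1/2}(I-tK)G^{1/2}.$$

Thus $\alpha I+\mathscr H=cG^{1/2}(D^{-1}-tK)G^{1/2}$, and (2.3) follows from (2.1). □

We first treat a single iteration matrix. Part (i) below is the standard Rayleigh quotient argument and is recorded only for comparison.

**Theorem 2.2.** *Let $\omega>0$ and $r(\omega)=\|\mathscr H(\omega)^{-1}\mathscr S(\omega)\|$.*

(i) *$\rho(M(\alpha,\omega))<1$ for every $\alpha>0$ if and only if $q(\omega)\le1$.*

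(ii) *$\|M(\alpha,\omega)\|<1$ for every $\alpha>0$ if and only if $r(\omega)\le1$.*

*Consequently, Algorithm 1.1 converges whenever $r(\omega_k)\le1$ for all $k$ and the pairs $(\alpha_k,\omega_k)$ stay in a compact subset of $(0,\infty)^2$.*

**Proof.** Since $M(\alpha,\omega)\to-\mathscr H^{-1}\mathscr S$ as $\alpha\to0$, both conditions are necessary.

Let $q(\omega)\le1$, and let $(\lambda,x)$ be an eigenpair of $M=M(\alpha,\omega)$ with $\|x\|=1$. Write $x^*\mathscr Hx=a>0$ and $x^*\mathscr Sx=\mathrm is$. Then $|s|\le a$, so $|\lambda|^2=(\alpha^2+s^2)/(\alpha+a)^2<1$.

Now let $r(\omega)\le1$ and $x\ne0$. With $\mathscr A=\mathscr H+\mathscr S$, set

$$y=x-Mx\ne0,\qquad v=\mathscr A^{-1}y,\qquad u=\mathscr A^{-1}\mathscr Hy.$$

Then $x=\alpha v+u$ and $y-u=\mathscr H^{-1}\mathscr Su$. Therefore

$$\|x\|^2-\|Mx\|^2=2\operatorname{Re}(x^*y)-\|y\|^2=2\alpha\,v^*\mathscr Hv+\|u\|^2-\|\mathscr H^{-1}\mathscr Su\|^2>0.$$

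The last assertion follows by continuity and compactness. □

Condition (1.3) implies $r(\omega)\le1$, so Theorem 2.2 contains [4, Theorem 2.3]. If $W$ and $T$ commute, then $r=q$. In general, however, $r$ can be arbitrarily large while $q$ is small (Example 3). To work with $q$ alone, we estimate whole products of iteration matrices.

Let $\{0\}=\mathcal V_0\subset\mathcal V_1\subset\dots\subset\mathcal V_n=\mathbb C^n$ be nested subspaces with orthogonal projectors $P_j$. The compression of $Z$ to $\mathcal V_j$ is the identity plus a skew-Hermitian operator, so it is invertible. Let $X_j$ be its inverse, extended by zero on $\mathcal V_j^\perp$. Then

$$P_jZX_j=X_jZP_j=P_j,\qquad \|X_j\|\le1,\qquad \|X_j-P_j\|\le\frac{\kappa}{\sqrt{1+\kappa^2}}. \tag{2.4}$$

We call $F$ a *correction of level $j$ with defect at most $\nu$* if

$$F=I-(X_j-Y)Z,\qquad Y=P_jYP_j,\qquad \|Y\|\le\nu.$$

For $Y=0$ this is the Galerkin error operator of subspace correction theory [12]. The next lemma shows that small defects do not accumulate, whatever the number and order of the corrections.

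**Lemma 2.3.** *Suppose that $\nu\ge0$ satisfies*

$$2(1+\kappa^2)\nu^2+\kappa^2(1+2\nu)^2\le1. \tag{2.5}$$

*Then every finite product of corrections with defects at most $\nu$ has norm at most $\sqrt2$.*

**Proof.** *Step 1.* Let $\Psi=X_j-Y$, where $Y=P_jYP_j$ and $\|Y\|\le2\nu$. We claim that

$$\|I-\Psi Z\|\le\sqrt2,\qquad \|I-Z\Psi\|\le\sqrt2. \tag{2.6}$$

In blocks with respect to $\mathcal V_j\oplus\mathcal V_j^\perp$,

$$(I-\Psi Z)\begin{pmatrix}x_1\\x_2\end{pmatrix}=\begin{pmatrix}y_1\\x_2\end{pmatrix},\qquad y_1=YZ_{11}x_1-\mathrm i(Z_{11}^{-1}-Y)K_{12}x_2.$$

Since $\|Z_{11}\|\le\sqrt{1+\kappa^2}$ and $\|K_{12}\|\le\kappa$, we have

$$\|y_1\|\le2\nu\sqrt{1+\kappa^2}\,\|x_1\|+\kappa(1+2\nu)\|x_2\|.$$

By the Cauchy–Schwarz inequality and (2.5), $\|y_1\|^2\le2\|x_1\|^2+\|x_2\|^2$. This proves the first bound. The second follows by applying the first, with $-K$ in place of $K$, to $(I-Z\Psi)^*=I-\Psi^*Z^*$.

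*Step 2.* We prove by induction on the number of factors that the product is a correction with defect at most $2\nu$, whose level is the largest level of its factors. The empty product is a correction of level $0$ with $Y=0$.

In a nonempty product, choose a factor $F=(I-X_jZ)+YZ$ of the largest level $j$, and write the product as $F'FF''$. The induction hypothesis applies to the shorter products $F'$ and $F''$. Hence

$$F'=I-\Psi'Z,\qquad F''=I-\Psi''Z,$$

where both $\Psi'$ and $\Psi''$ satisfy (2.6).

Because the subspaces are nested, $\Psi'=P_j\Psi'P_j$ and $\Psi''=P_j\Psi''P_j$. By (2.4), $\Psi'ZX_j=\Psi'$ and $X_jZ\Psi''=\Psi''$. It follows that

$$F'(I-X_jZ)=(I-X_jZ)F''=I-X_jZ.$$

Since $ZF''=(I-Z\Psi'')Z$, we obtain

$$F'FF''=I-(X_j-\widetilde Y)Z,\qquad \widetilde Y=(I-\Psi'Z)\,Y\,(I-Z\Psi'').$$

Here $\widetilde Y=P_j\widetilde YP_j$ and $\|\widetilde Y\|\le\sqrt2\cdot\nu\cdot\sqrt2=2\nu$. This completes the induction, and Step 1 gives the norm bound. □

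From now on, fix orthonormal eigenvectors of $G$, ordered so that the eigenvalues satisfy $g_1\ge\dots\ge g_n>0$. Let $\mathcal V_j$ be the span of the first $j$ of them. This chain does not depend on $\alpha$ or $\omega$. The layer-cake decomposition of $D$ expresses every P-SHSS step as an average of corrections on it.

**Lemma 2.4.** *Let $c,t$ be as in Lemma 2.1, and suppose $q=q(\omega)\le1/2$. Then*

$$G^{1/2}M(\alpha,\omega)G^{-1/2}=\sum_{j=0}^n\pi_jF_j,\qquad \pi_j\ge0,\qquad \sum_{j=0}^n\pi_j=1,\qquad \pi_n=\frac{cg_n}{\alpha+cg_n},$$

*where $F_j$ is a correction of level $j$ with defect at most $(q+2\kappa|t|)/\sqrt{1+\kappa^2}$.*

**Proof.** Let $d_j=cg_j/(\alpha+cg_j)$ for $1\le j\le n$, and put $d_0=1$ and $d_{n+1}=0$. The numbers $\pi_j=d_j-d_{j+1}$ are nonnegative, sum to $1$, and satisfy $D=\sum_j\pi_jP_j$.

Write $\tau=|t|$. Since $\|D\|\le1$ and $\kappa\tau<1$,

$$(D^{-1}-tK)^{-1}=D+DED,\qquad E=tK(I-tDK)^{-1},\qquad \|E\|\le\frac{\kappa\tau}{1-\kappa\tau}.$$

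Expand both factors $D$ in $DED$ and group the terms by the larger index. This gives $DED=\sum_j\pi_jE_j$, where

$$E_j=\pi_jP_jEP_j+\sum_{l<j}\pi_l(P_lEP_j+P_jEP_l).$$

These matrices satisfy $E_j=P_jE_jP_j$ and $\|E_j\|\le2\|E\|$. By (2.3), the required representation holds with

$$F_j=I-(X_j-Y_j)Z,\qquad Y_j=(X_j-P_j)-\mathrm itP_j-(1+\mathrm it)E_j.$$

From (2.2) we have $\kappa\le q$, $\kappa+\tau=q(1-\kappa\tau)$ and

$$(1+\kappa^2)(1+\tau^2)=(1+q^2)(1-\kappa\tau)^2.$$

Using (2.4) and $\sqrt{1+s^2}\le1+s^2/2$, we find

$$\begin{aligned}\sqrt{1+\kappa^2}\,\|Y_j\|&\le\kappa+\tau\sqrt{1+\kappa^2}+2\kappa\tau\sqrt{1+q^2}\\&\le\kappa+\tau+\kappa\tau\left(\tfrac q2+2+q^2\right)\\&=q+\kappa\tau\left(2+q^2-\tfrac q2\right)\le q+2\kappa\tau.\end{aligned}$$

The last inequality uses $q\le1/2$. □

We can now prove the main result.

**Theorem 2.5.** *Let $\alpha_k>0$ and $\omega_k>0$ be arbitrary sequences such that $q_k:=q(\omega_k)\le3/7$ for all $k$. Denote*

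$$\gamma_k=(\omega_k\cos\theta_*+\sin\theta_*)\lambda_{\min}(G),\qquad \eta_k=\sqrt2\left(q_k+\tfrac12q_k^2\right).$$

*Then $\eta_k<3/4$, and the errors of Algorithm 1.1 satisfy*

$$\|e^{(m)}\|_G\le\sqrt2\,\prod_{k=0}^{m-1}\frac{\alpha_k+\eta_k\gamma_k}{\alpha_k+\gamma_k}\ \|e^{(0)}\|_G,\qquad m\ge1. \tag{2.7}$$

*Moreover, the method converges to the solution of (1.1) for every initial guess if and only if*

$$\sum_{k=0}^\infty\frac{1+\omega_k}{\alpha_k}=\infty. \tag{2.8}$$

*In particular, it converges for every bounded sequence of shifts.*

**Proof.** First, $\eta_k\le51\sqrt2/98<3/4$. Let $c_k,t_k$ be the quantities of Lemma 2.1 for $\omega_k$. By (2.2), $\kappa+|t_k|\le q_k\le3/7$.

*Step 1. A common bound for the defects.* Put

$$w=\kappa\left(\tfrac37-\kappa\right)\in\left[0,\tfrac9{196}\right],\qquad \nu=\frac{3/7+2w}{\sqrt{1+\kappa^2}}.$$

Since $\kappa|t_k|\le w$, all corrections supplied by Lemma 2.4 have defect at most $\nu$. We verify (2.5).

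Let $f(s)=s+\frac67s(1+s^2)^{-1/2}$. Then

$$f(\tfrac37)=\tfrac37+\tfrac{18}{7\sqrt{58}}<0.767,\qquad f'(s)\ge1+\tfrac67\left(\tfrac{49}{58}\right)^{3/2}>1.65\quad\text{on }[0,\tfrac37].$$

Because $\frac37-\kappa\ge\frac73w$,

$$\kappa(1+2\nu)\le f(\kappa)+4\kappa w\le0.767-1.65\cdot\tfrac73w+\tfrac{12}7w\le0.767-2.1w.$$

The left side of (2.5) is therefore at most

$$Q(w)=2\left(\tfrac37+2w\right)^2+(0.767-2.1w)^2.$$

The function $Q$ is convex, with $Q(0)<0.956$ and $Q(9/196)<0.992$. Hence (2.5) holds.

*Step 2. The error bound.* By Lemma 2.4, write $G^{1/2}M(\alpha_k,\omega_k)G^{-1/2}=\sum_j\pi_{k,j}F_{k,j}$. Then

$$G^{1/2}e^{(m)}=\sum_{j_0,\dots,j_{m-1}}\Big(\prod_{k=0}^{m-1}\pi_{k,j_k}\Big)F_{m-1,j_{m-1}}\cdots F_{0,j_0}\,G^{1/2}e^{(0)}. \tag{2.9}$$

Since $X_n=Z^{-1}$, a correction of level $n$ equals $YZ$. Also $\|Z\|=\sqrt{1+\kappa^2}$ and $\kappa|t_k|\le q_k^2/4$. Lemma 2.4 therefore gives

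$$\|F_{k,n}\|\le q_k+2\kappa|t_k|\le\eta_k/\sqrt2.$$

Suppose that a product in (2.9) has $l$ factors of level $n$. They separate the other factors into $l+1$ possibly empty blocks. Each block has norm at most $\sqrt2$ by Lemma 2.3, so

$$\|F_{m-1,j_{m-1}}\cdots F_{0,j_0}\|\le\sqrt2\prod_{k:\,j_k=n}\eta_k.$$

Summing over the indices gives

$$\|e^{(m)}\|_G\le\sqrt2\prod_{k=0}^{m-1}(1-\pi_{k,n}+\pi_{k,n}\eta_k)\,\|e^{(0)}\|_G.$$

Since $\pi_{k,n}=\gamma_k/(\alpha_k+\gamma_k)$, this is (2.7).

*Step 3. The criterion (2.8).* As $|t_k|\le1$, Lemma 2.1 gives $c_k\ge(1+\omega_k)/2$. Thus (2.8) implies $\sum_k\gamma_k/\alpha_k=\infty$, and hence $\sum_k\pi_{k,n}=\infty$. The $k$th factor in (2.7) is at most $1-\pi_{k,n}/4$, so $e^{(m)}\to0$.

Conversely, suppose that the series in (2.8) converges, and put $\varepsilon_k=(1+\omega_k)\|A\|/\alpha_k$. By (2.1),

$$\|e^{(k+1)}\|\ge(1-\varepsilon_k)\|e^{(k)}\|.$$

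Every $M(\alpha_k,\omega_k)$ is nonsingular, because $\mathscr S(\omega_k)$ is skew-Hermitian and $\alpha_k>0$. So if $e^{(0)}\ne0$, no error vanishes. Since $\sum_k\varepsilon_k<\infty$, the errors then stay bounded away from zero. □

The bound (2.7) holds for every admissible sequence, so the parameters may depend on the previous iterates. By (2.2), the hypothesis $q(\omega)\le3/7$ reads

$$\omega\ge\frac{7-3\mu_{\min}}{3+7\mu_{\min}},\qquad (7\mu_{\max}-3)\,\omega\le7+3\mu_{\max}. \tag{2.10}$$

Such an $\omega>0$ exists exactly when $\Delta\le2\arctan(3/7)\approx46.4^\circ$. No eigenvalues are needed in the following two cases:

- If $W-T$ is positive semi-definite, every $\omega\in[7/3,\,5/2]$ satisfies (2.10).
- If $T-W$ is positive semi-definite, every $\omega\in[2/5,\,3/7]$ satisfies (2.10).

In view of Theorem 2.2(i), one might expect $q<1$ to suffice in Theorem 2.5. This is false even for fixed $\omega$ and two values of the shift.

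**Theorem 2.6.** *There are symmetric positive definite $W,T\in\mathbb R^{2\times2}$ with $q(1)=7/8$, and a positive sequence $\alpha_k$ of period three, such that Algorithm 1.1 with $\omega_k=1$ is unbounded for some initial guess.*

**Proof.** For $s>1$, let

$$H_s=\begin{pmatrix}s^2&0\\0&1\end{pmatrix},\quad B=\begin{pmatrix}\beta_1&\beta_2\\\beta_2&-\beta_1\end{pmatrix},\quad W=\tfrac12H_s^{1/2}(I-B)H_s^{1/2},\quad T=\tfrac12H_s^{1/2}(I+B)H_s^{1/2}. \tag{2.11}$$

Take $\beta_1=2/3$ and $\beta_2=\sqrt{185}/24$. The eigenvalues of $B$ are $\pm7/8$. Hence $W$ and $T$ are positive definite, $\mathscr H(1)=H_s$, and $q(1)=7/8$. By (2.1),

$$H_s^{1/2}M(\alpha,1)H_s^{-1/2}=I-\operatorname{diag}\left(\frac{s^2}{\alpha+s^2},\frac1{\alpha+1}\right)(I+\mathrm iB).$$

Use the shifts $s,s,1/s$ periodically. As $s\to\infty$, the transformed product over one period tends to

$$C=-\mathrm iB\begin{pmatrix}-\mathrm i\beta_1&-\mathrm i\beta_2\\0&1\end{pmatrix}^2.$$

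Direct multiplication gives

$$\operatorname{tr}C=-\beta_2^2+\mathrm i\beta_1(1+\beta_1^2+\beta_2^2)=-\frac{185}{576}+\frac{113}{96}\mathrm i,\qquad \det C=-d,\qquad d=\frac{49}{144}.$$

Let $Re^{\mathrm i\psi}$ be an eigenvalue of $C$ of largest modulus. Then $R\ge\sqrt d$ and

$$\operatorname{tr}C=(R-d/R)\cos\psi+\mathrm i(R+d/R)\sin\psi.$$

Both $R-d/R$ and $R+d/R$ are nonnegative and increasing for $R\ge\sqrt d$. So $R\le1$ would imply

$$1\ge\left(\frac{\operatorname{Re}\operatorname{tr}C}{1-d}\right)^2+\left(\frac{\operatorname{Im}\operatorname{tr}C}{1+d}\right)^2=\left(\frac{37}{76}\right)^2+\left(\frac{339}{386}\right)^2>1.008,$$

which is false. Thus $\rho(C)>1$. By continuity, $\rho\big(M(1/s,1)M(s,1)^2\big)>1$ for all sufficiently large $s$. Taking a dominant eigenvector as $e^{(0)}$ completes the proof. □

The argument for Theorem 2.5 also covers the methods of [8] and [3].

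**Corollary 2.7.** (i) *Let $V$ be a fixed real symmetric positive definite matrix. Theorem 2.5 remains true if $\alpha_kI$ in (1.2) is replaced by $\alpha_kV$, and $\lambda_{\min}(G)$ by $\lambda_{\min}(V^{-1}G)$.*

(ii) *Let $H$ be Hermitian positive definite and $S$ skew-Hermitian, with $q=\rho(H^{-1}S)\le3/7$. For arbitrary $\alpha_k>0$, the solutions of $(\alpha_kI+H)e^{(k+1)}=(\alpha_kI-S)e^{(k)}$ satisfy*

$$\|e^{(m)}\|_H\le\sqrt2\,\prod_{k=0}^{m-1}\frac{\alpha_k+\sqrt2\,q\,\lambda_{\min}(H)}{\alpha_k+\lambda_{\min}(H)}\ \|e^{(0)}\|_H.$$

**Proof.** For (i), apply Theorem 2.5 to $V^{-1/2}AV^{-1/2}$ with the unknown $V^{1/2}x$. This changes neither $\mu_{\min}$, $\mu_{\max}$ nor the energy norm of the error.

For (ii), put $G=H$ and $\mathrm iK=H^{-1/2}SH^{-1/2}$. Then (2.3) holds with $c=1$ and $t=0$, and $\kappa=\|K\|=q$. Lemmas 2.3 and 2.4 do not require $K$ or $G$ to be real. Steps 1 and 2 of Theorem 2.5 therefore apply, now with $\|F_{k,n}\|\le q$. □

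In particular, under the hypotheses of (ii), the implicit–explicit Euler method for $u'+Hu+Su=0$ is stable in the $H$-norm on every time mesh, with constant $\sqrt2$.

## 3. Numerical examples

The values in this section come from closed formulas. No computer experiments are reported.

**Example 1.** Consider the first test problem of [4]. Up to a common scaling,

$$W=L+\frac{3-\sqrt3}{h}I,\qquad T=L+\frac{3+\sqrt3}{h}I,$$

where $L$ is the five-point Dirichlet approximation of the negative Laplacian on the unit square with mesh size $h$. For fixed $\omega\ne1$, the norm $\|\mathscr S(\omega)\|$ grows like $h^{-2}$, whereas $\lambda_{\min}(\mathscr H(\omega))=O(h^{-1})$. Hence (1.3) fails on fine meshes, in particular for the value $\omega=0.6$ used in [4].

On every mesh, however, $1<\mu_{\min}\le\mu_{\max}<2+\sqrt3$. Since $W$ and $T$ commute, $r(\omega)=q(\omega)\le1$ for $0<\omega\le\sqrt3$, and Theorem 2.2 applies. The bound (2.7) holds for all sequences $\omega_k\in[0.4,0.78]$.

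**Example 2.** Discretize $-\nabla\cdot((a_1+\mathrm ia_2)\nabla u)=f$ on a bounded domain, with homogeneous Dirichlet conditions, by conforming finite elements with a real basis. Let the coefficients be bounded and measurable, with $\inf a_1>0$ and $0\le a_2\le a_1$.

The stiffness matrices $W$ and $T$ need not commute, but $T$ and $W-T$ are positive semi-definite. Theorem 2.5 gives convergence for all $\omega_k\in[7/3,5/2]$ and all bounded positive shifts, on every mesh and for every contrast in $a_1$. If in addition $\alpha_k\le\gamma_k$ for all $k$, then

$$\|e^{(m)}\|_G\le\sqrt2\,(7/8)^m\,\|e^{(0)}\|_G.$$

**Example 3.** In (2.11), take $\beta_1=0$ and $0<\beta_2\le3/7$. Then

$$q(1)=\beta_2,\qquad r(1)=s\beta_2,\qquad G=H_s/\sqrt2.$$

For $s>1/\beta_2$, both (1.3) and the condition of Theorem 2.2(ii) fail at $\omega=1$, while Theorem 2.5 applies. Furthermore,

$$\lim_{s\to\infty}\|M(s,1)\|_G=\left\|\begin{pmatrix}0&-\mathrm i\beta_2\\0&1\end{pmatrix}\right\|=\sqrt{1+\beta_2^2}>1.$$

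Thus a single step can increase the $G$-norm of the error, however small $q(1)>0$ is. The estimate (2.7) cannot be obtained by multiplying one-step bounds in this norm, and its prefactor $\sqrt2$ cannot be replaced by $1$.

## 4. Conclusions

The convergence theorem of Zeng and Ma has been strengthened in two ways. Its hypothesis can be weakened to $\|\mathscr H^{-1}\mathscr S\|_2\le1$, which is exactly the condition for Euclidean contraction at every shift. Under the separate condition $q(\omega_k)\le3/7$, both parameters may vary freely, the error obeys (2.7), and (2.8) is necessary and sufficient for convergence.

These are guarantees of convergence, and we do not claim that varying the parameters accelerates the method. We have also not determined the sharp threshold on $q$ for arbitrary sequences. By Theorems 2.5 and 2.6 it lies between $3/7$ and $7/8$, so it is positive and strictly below the threshold $1$ for constant parameters.

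## References

[1] Z.-Z. Bai, G.H. Golub, M.K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, SIAM J. Matrix Anal. Appl. 24 (2003) 603–626.

[2] Z.-Z. Bai, M. Benzi, F. Chen, Modified HSS iteration methods for a class of complex symmetric linear systems, Computing 87 (2010) 93–111.

[3] C.-X. Li, S.-L. Wu, A single-step HSS method for non-Hermitian positive definite linear systems, Appl. Math. Lett. 44 (2015) 26–29.

[4] M.-L. Zeng, C.-F. Ma, A parameterized SHSS iteration method for a class of complex symmetric system of linear equations, Comput. Math. Appl. 71 (2016) 2124–2131.

[5] D. Hezari, D.K. Salkuyeh, V. Edalatpour, A new iterative method for solving a class of complex symmetric system of linear equations, Numer. Algorithms 73 (2016) 927–955.

[6] D.K. Salkuyeh, Two-step scale-splitting method for solving complex symmetric system of linear equations, arXiv:1705.02468.

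[7] D.K. Salkuyeh, T.S. Siahkolaei, Two-parameter TSCSP method for solving complex symmetric system of linear equations, arXiv:1705.02464.

[8] X.-Y. Xiao, X. Wang, H.-W. Yin, Efficient single-step preconditioned HSS iteration methods for complex symmetric linear systems, Comput. Math. Appl. 74 (2017) 2269–2280.

[9] C.-L. Li, C.-F. Ma, On Euler preconditioned SHSS iterative method for a class of complex symmetric linear systems, ESAIM Math. Model. Numer. Anal. 53 (2019) 1607–1627.

[10] G. Akrivis, M. Crouzeix, C. Makridakis, Implicit-explicit multistep methods for quasilinear parabolic equations, Numer. Math. 82 (1999) 521–541.

[11] R.R. Rosales, B. Seibold, D. Shirokoff, D. Zhou, Unconditional stability for multistep ImEx schemes: Theory, SIAM J. Numer. Anal. 55 (2017) 2336–2360.

[12] J. Xu, Iterative methods by space decomposition and subspace correction, SIAM Rev. 34 (1992) 581–613.
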